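# Fairness-Sensitive PageRank: Mean-Field Limit and Condensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness-Sensitive PageRank (FSPR) selects the jump vector that gives a protected group a prescribed share of PageRank with the least squared change in scores. A recent heuristic replaces this optimization by a formula in the in-degree and group label. We determine when a degree-based jump vector can be near-optimal in a two-group random network with out-degree $d$ and i.i.d. in-weights. The network size tends to infinity first and $d$ second, and the target share lies inside the mean-field feasible range.

If the weights have finite variance, or both groups choose their links in the same way, FSPR converges to an explicit piecewise linear function of in-degree and group. In every other case with a finite moment of order above one and a target different from the original share, degree-based jump vectors lose an unbounded factor. For Pareto weights with exponent $2<\gamma<3$, group-dependent linking and all but finitely many targets, we solve the problem asymptotically. The optimal loss is an explicit constant times $(d^t/\log d)^{(3-\gamma)/(\gamma-2)}$, where the integer $t$ jumps as the target grows more demanding. Almost all jump probability condenses on a vanishing fraction of the nodes. In this regime no function of degrees and labels approximates FSPR in $\ell_1$, and the highest scores are asymptotically unchanged.

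## I. Introduction

Groups in a social network differ in size and in whom they link to, and network algorithms can turn these differences into unequal visibility [1]. PageRank [2] is a prominent case. Its treatment of minorities has been analyzed on homophilic preferential attachment networks by Stoica et al. [3] and Borgs et al. [4].

Tsioutsiouliklis et al. [5] introduced Fairness-Sensitive PageRank as a remedy. It keeps the links and solves a quadratic program for the jump vector. The program is costly, and its solution is hard to interpret. Kariotakis and Konar [6] obtain a fast fair ranking by changing the optimization problem. Kumar, Dixit and Saxena [7] keep FSPR and estimate it from in-degrees and group labels. They combine a mean-field calculation of the kind developed by Fortunato et al. [8] with a postulated jump vector, proportional to in-degree within each group.

For a jump vector fixed in advance, mean-field approximations have been proved on block models [9], [10], and sparse networks have been treated through local limits [11], [12]. These results do not cover FSPR, whose jump vector is optimized after seeing the links and can exploit their fluctuations. To our knowledge, no limit theorem for this optimizer is known.

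In this work, we ask whether degrees and labels determine FSPR. We use a two-group random network with large constant out-degree, and targets inside the mean-field feasible range.

- **Theorem 1** gives the correct closed form when the in-weights have finite variance or linking does not depend on the group of the source.
- **Theorem 2** solves the case of Pareto weights with $2<\gamma<3$ and group-dependent linking, apart from finitely many targets. The optimizer sends the walker to the rare nodes that have unusually few short paths to hubs.
- **Theorem 3** gives a necessary and sufficient condition for degree-based jump vectors to be near-optimal, for every weight law with a moment of order above one.

## II. Fair PageRank on Two-Group Networks

Let $P$ be the transition matrix of a network with $N$ nodes, divided into a protected group $V_1$ and an unprotected group $V_2$ with indicators $\mathbf 1_1,\mathbf 1_2$. Fix the jump probability $\nu\in(0,1)$, and put $c=1-\nu$ and $Q=\nu(I-cP)^{-1}$. We multiply all probability vectors by $N$ and use averages:

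$$\langle f\rangle=\frac1N\sum_i f_i,\qquad \langle f,h\rangle=\langle fh\rangle,\qquad \|f\|_q=\langle|f|^q\rangle^{1/q}.$$

Products of vectors are entrywise.

The original PageRank is $p^0=Q^\top\mathbf 1$. Given target shares $\phi=(\phi_1,\phi_2)$ with sum one, a jump vector $v\ge0$ is *fair* if $\langle Q^\top v,\mathbf 1_a\rangle=\phi_a$ for $a=1,2$. Its *loss* is $\|x\|_2^2$, where $x=Q^\top v-p^0$. FSPR [5] is $p^*=Q^\top v^*$, where $v^*$ is the fair jump vector of least loss $\mathcal L^*$. We write $x^*=p^*-p^0$. The jump vector is recovered from $x$ by

$$\nu v=x-cP^\top x+\nu\mathbf 1. \tag{1}$$

### A. Network Model

Assume $|V_a|/N\to r_a>0$. The nodes receive i.i.d. weights $w_i$, distributed as $W>0$ with $\mathbb EW=1$. Let $M$ be a $2\times2$ stochastic matrix with positive entries.

Each node $j\in V_a$ sends $d$ independent links, with loops and repetitions allowed. Each link goes to $i\in V_b$ with probability

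$$\bar P_{ji}=M_{ab}\pi_i,\qquad \pi_i=w_i\Big/\sum_{l\in V_b}w_l.$$

Then $P_{ji}$ is the number of links $j\to i$ divided by $d$. The parameter $\theta=M_{11}-M_{21}$ is positive under homophily and negative under heterophily. It vanishes when both groups link in the same way.

With row vectors indexed by groups, define

$$\bar Q=\nu(I-cM)^{-1},\quad \phi^0=r\bar Q,\quad s=\phi\bar Q^{-1},\quad F=c\phi^0M,\quad \Delta=c(\phi-\phi^0)M.$$

At the level of groups, $\phi^0$ is the original share and $s$ is the required split of the jumps. The mass that originally enters $V_b$ through links is $F_b$, and its required change is $\Delta_b$. Note that

$$\Delta_1=-\Delta_2=c\,\theta\,(\phi_1-\phi^0_1).$$

**Throughout, we assume $s_1,s_2>0$.** This says that $\phi_1$ lies in the mean-field feasible range $(\bar Q_{21},\bar Q_{11})$.

We write $X=o_P(a_d)$ if $\lim_d\limsup_N\Pr(|X|>\varepsilon a_d)=0$ for every $\varepsilon>0$, and define $O_P$ with the same order of limits. "With high probability" (whp) refers to $N\to\infty$ at fixed $d$. Constants $C$ do not depend on $N$ or $d$.

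The neighborhood of a typical node is described by the following tree. The root $o$ has group $a$ with probability $r_a$ and has weight $W$. Every node has $d$ out-links in total.

- A new out-link from group $a$ leads to group $b$ with probability $M_{ab}$. Its endpoint has the size-biased weight law $w\Pr(W\in dw)$.
- A node of group $b$ and weight $w$ has a Poisson number of new in-links from group $a$, with mean $d\,w\,r_aM_{ab}/r_b$. Their sources have weight law $W$.

We write $\mathbb E_a$ and $\Pr_a$ when the root is conditioned to have group $a$. The next two lemmas are proved in the Appendix.

**Lemma 1.** *Fix $d$. Let $\varphi_i$ be a bounded measurable function of a fixed-radius neighborhood of $i$, including groups and weights. Then $\langle\varphi\rangle\to\mathbb E\varphi_o$ in probability. The tree satisfies the mass-transport identity $\mathbb E\sum_j\Phi(o,j)=\mathbb E\sum_j\Phi(j,o)$ for nonnegative isomorphism-invariant $\Phi$.*

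Since $Q=\nu\sum_k c^kP^k$, the convergence also holds for $Q\varphi$. In particular, $\langle p^0,\mathbf 1_b\rangle\to\phi^0_b$.

**Lemma 2.** *(a) Condition on the weights, fix a vector $f$, and let $\bar x=\nu(I-c\bar P^\top)^{-1}f$. For $d\ge d_0(\nu)$,*
$$\mathbb E\|Q^\top f-\bar x\|_2^2\le C(\nu)\|\bar x\|_2^2/d.$$

*(b) Let $\bar p^0_i=\nu+F_bw_i/r_b$ for $i\in V_b$. Then $\|p^0-\bar p^0\|_1=o_P(1)$. Hence $\langle p^0,\mathbf 1_S\rangle=o_P(1)$ for any random set $S$ with $\langle\mathbf 1_S\rangle=o_P(1)$.*

Ordinary PageRank is therefore mean-field for every weight law. We also use two direct consequences of the independence of links, conditionally on the weights:

$$\mathbb E\|(P-\bar P)^\top f\|_2^2\le\frac{\|f\|_2^2}d,\qquad \mathbb E\|(P-\bar P)f\|_2^2\le\frac{\langle\bar P(f^2)\rangle}d. \tag{2}$$

### B. Mean-Field Approximation

Let $\lambda_b$ be the unique solution of $\mathbb E(\lambda_b-\Delta_bW/r_b)_+=\nu s_b/r_b$. For $i\in V_b$, define

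$$\hat v_i=\frac1\nu\Big(\lambda_b-\frac{\Delta_b}{r_b}w_i\Big)_+,\qquad \hat p_i=\nu\hat v_i+\frac{F_b+\Delta_b}{r_b}w_i. \tag{3}$$

Put $\hat x=\hat p-\bar p^0$, so that $\hat x_i=\max(\lambda_b,\Delta_bw_i/r_b)-\nu$.

**Theorem 1.** *Suppose that $\theta=0$ or $\mathbb EW^2<\infty$. Put $\eta_d^2=1/d$ in the first case and $\eta_d^2=\mathbb E[W^2\min(1,W/d)]$ in the second. Then FSPR is feasible with probability tending to one, and*

$$\|x^*-\hat x\|_2=O_P(\eta_d),\qquad \|p^*-\hat p\|_1=o_P(1).$$

*The second estimate also holds when $w_i$ in (3) is replaced by $\hat w_i$, the in-degree of $i$ divided by the mean in-degree of its group.*

*Proof.* We first construct a fair vector $v^1$ whose score change $x^1$ satisfies $\|x^1-\hat x\|_2=O_P(d^{-1/2})$.

If $\mathbb EW^2<\infty$, apply Lemma 2(a) to $\hat v\mathbf 1_1$, $\hat v\mathbf 1_2$ and $\mathbf 1$. By the law of large numbers, the three vectors $\bar x$ have bounded norm, and the one associated with $\hat v-\mathbf 1$ approaches $\hat x$ in $\ell_2$ as $N\to\infty$. The mass of $Q^\top(\hat v\mathbf 1_a)$ on $V_b$ is $s_a\bar Q_{ab}+O_P(d^{-1/2})$. The matrix $(s_a\bar Q_{ab})$ is invertible. So $v^1=\sum_a z_a\hat v\mathbf 1_a$ is exactly fair for some $z_a=1+O_P(d^{-1/2})$.

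If $\theta=0$, take $f=\mathbf 1_1/\langle\mathbf 1_1\rangle-\mathbf 1_2/\langle\mathbf 1_2\rangle$. Then $\bar P^\top f=0$, so $\|Q^\top f-\nu f\|_2=O_P(d^{-1/2})$. The vector $v^1=\mathbf 1+zf$ is nonnegative and fair for some $z=s_1-r_1+O_P(d^{-1/2})$.

Next we construct a dual certificate. For $i\in V_b$, let

$$y_i=(\Delta_bw_i/r_b-\lambda_b)_+\mathbf 1[w_i\le d],\qquad \tilde x_i=\lambda_b-\nu+y_i-c\big((P-\bar P)y\big)_i.$$

Then $yv^1=0$, and $y=0$ if $\theta=0$. By (2), $\|\tilde x-\hat x\|_2=O_P(\eta_d)$.

The vector $\tilde x-(I-cP)y$ is constant on each group, while $x^*-x^1$ sums to zero on each group. Thus (1) gives

$$\langle\tilde x,x^*-x^1\rangle=\nu\langle y,v^*-v^1\rangle\ge0.$$

Optimality gives $\langle x^*,x^*-x^1\rangle\le0$. Subtracting, as in the hypercircle method [14],

$$\|x^*-x^1\|_2^2\le\langle\tilde x-x^1,x^*-x^1\rangle.$$

Hence $\|x^*-x^1\|_2\le\|\tilde x-x^1\|_2=O_P(\eta_d)$. Lemma 2(b) gives the $\ell_1$ estimate. Finally, (3) is Lipschitz in $w_i$, and $\|\hat w-w\|_1=o_P(1)$ by (2) with $f=\mathbf 1$. ∎

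When a homophilic group is promoted, $\Delta_b>0$, so its jump probability *decreases* with in-degree. This is the opposite of the rule postulated in [7]. Formula (3) has the water-filling form familiar from projection onto group-share constraints [6], with a degree-dependent floor created by the links.

### C. Fluctuation Analysis

Assume now that $\Delta\ne0$, that is, $\theta\neq0$ and $\phi\ne\phi^0$. Let $g$ be the group with $\Delta_g>0$. Formula (3) raises every hub of $V_g$ in proportion to its weight, which is infinitely costly when $\mathbb EW^2=\infty$. The optimizer must divert flow from these hubs.

For $k\ge1$, put

$$f_{k,a}=\nu c^ks_a(M^k)_{ag},\qquad f_k=f_{k,1}+f_{k,2}.$$

Thus $f_k$ is the mass in $V_g$ exactly $k$ steps after a jump, and $\sum_k f_k=F_g+\Delta_g$. Define

$$t=\min\{k:f_1+\dots+f_k\ge\Delta_g\},\qquad G=f_1+\dots+f_t-\Delta_g\in[0,f_t).$$

The integer $t$ is the number of steps during which the walker must be steered away from hubs. Note that $\sum_{k>t}f_k=F_g-G$.

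We call the target *regular* if $G>0$. Only finitely many targets are not regular. Indeed, $t$ is bounded because $\sum_{k>l}f_k\le c^{l+1}$. On each side of $\phi^0_1$, the function $f_1+\dots+f_l-\Delta_g$ is affine in $\phi_1$ and positive at $\phi^0_1$, so it has at most one zero.

Let $W$ have density $Aw^{-\gamma}$ on $[w_0,\infty)$, with $2<\gamma<3$. Set

$$K=\Big(\frac{d^t}{\log d}\Big)^{1/(\gamma-2)},\qquad \kappa=\frac{t(3-\gamma)}{\gamma-2},\qquad \mathcal I[h]=A\int_0^\infty h(u)u^{1-\gamma}du.$$

For $\tau\in(0,\infty)^2$ and $u>0$, let $y(u)=y_\tau(u)$ be the unique positive solution of

$$\frac{y}{u}=f_{t,1}e^{-\tau_1y}+f_{t,2}e^{-\tau_2y}-G. \tag{4}$$

The function $y$ is increasing and bounded, and $y(u)\le f_tu$. Write $\xi_a=e^{-\tau_ay}$ and

$$J_a(\xi)=(M^t)_{ag}\,\mathcal I[\xi\log\xi-\xi+1].$$

We choose $\tau$ so that

$$J_1(\xi_1)=J_2(\xi_2)=\kappa. \tag{5}$$

To see that this is possible, put $\Psi_a(\tau)=J_a(\xi_a)$. It is continuous by dominated convergence, and its integrand increases with $\tau_ay$. The bound $y\le f_tu$ gives $\Psi_a\le C\tau_a^{\gamma-2}$. If $\tau_a=R$ is the larger coordinate, then

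$$\tau_ay_\tau(u)\ge Ry_{(R,R)}(u)=y_{(1,1)}(Ru),$$

so $\Psi_a\ge R^{\gamma-2}\Psi_a(1,1)$. For large $R$, the function $\Psi_a-\kappa$ therefore has opposite signs on the sides $\tau_a=1/R$ and $\tau_a=R$ of the square $[1/R,R]^2$. The Poincaré–Miranda theorem gives a common zero.

Finally, define

$$\Gamma=\frac A{r_g}\int_0^\infty y(u)^2u^{-\gamma}du\in(0,\infty),\qquad x^\circ_i=\frac K{r_g}\,y(w_i/K)\,\mathbf 1[i\in V_g].$$

**Theorem 2.** *Let $W$ be Pareto with $2<\gamma<3$, let $\Delta\ne0$, and let the target be regular. Then FSPR is feasible whp for all large $d$, and the following hold.*

1. *(Loss) $\mathcal L^*=(\Gamma+o_P(1))\,(d^t/\log d)^{(3-\gamma)/(\gamma-2)}$.*
2. *(Hub profile) $\|x^*-x^\circ\|_2^2=o_P(K^{3-\gamma})$.*
3. *(Condensation) For every $\varepsilon>0$, some set of at most $Nd^{-\kappa+\varepsilon}$ nodes carries a fraction $1-o_P(1)$ of the jump probability. The largest fraction carried by $Nd^{-\kappa}$ nodes is $o_P(1)$.*

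For example, take $\nu=0.15$, $r_1=0.2$, $M_{11}=0.6$, $M_{21}=0.05$ and $\gamma=2.5$, so that $\phi^0_1\approx0.136$. The target $\phi_1=0.2$ has $t=1$ and loss of order $d/\log d$. The target $\phi_1=0.25$ has $t=2$ and loss of order $d^2/\log d$.

The proof needs the lower tail of the number of paths to hubs. For a function $h$ with $0\le h(u)\le C\min(1,u)$ and $\mathcal I[h]>0$, put

$$h^\sharp_i=h(w_i/K)\mathbf 1[i\in V_g],\qquad Z_k[h]=d^kP^kh^\sharp,\qquad \mu=K^{2-\gamma}=d^{-t}\log d.$$

Thus $Z_k[h]$ sums $h^\sharp$ over the endpoints of all paths of length $k$ from a node.

**Lemma 3.** *At the root of the tree,*

$$-\log\mathbb E_ae^{-Z_t[h]}=\big((M^t)_{ag}\mathcal I[1-e^{-h}]+o(1)\big)\log d. \tag{6}$$

*For fixed $k>t$ and $\varepsilon>0$, and all large $d$,*

$$\Pr\nolimits_a\big(P^kh^\sharp\le(1-\varepsilon)(M^k)_{ag}\,\mu\,\mathcal I[h]\big)\le e^{-\sqrt d}. \tag{7}$$

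*Proof.* Let $\psi_k(a)=-\log\mathbb E_ae^{-\beta Z_k[h]}$, where $\beta=1$ or $\beta\to0$. Size-biasing gives

$$\psi_1(a)=(1+o(1))\,dM_{ag}\,\mu\,\mathcal I[1-e^{-\beta h}].$$

Independence of the branches gives

$$\psi_{k+1}(a)=-d\log\Big(1-\sum_bM_{ab}(1-e^{-\psi_k(b)})\Big).$$

Hence $\psi_{k+1}=(1+o(1))dM\psi_k$ as long as $\psi_k\to0$. Provided that $\beta d^{k-1}\mu\to0$, we obtain

$$\psi_k(a)=(1+o(1))\,d^k(M^k)_{ag}\,\mu\,\mathcal I[1-e^{-\beta h}].$$

The choice $k=t$, $\beta=1$ proves (6). For $k>t$, take $\beta=d^{t-k+1/2}$. Then $\psi_k(a)=(1+o(1))\beta d^k(M^k)_{ag}\mu\mathcal I[h]$, which has order $\sqrt d\log d$. Markov's inequality for $e^{-\beta Z_k[h]}$ proves (7). ∎

*Proof of Theorem 2.* Proposition 1(a) in Section III gives feasibility and

$$\|x^*\|_2^2\le(\Gamma+o_P(1))K^{3-\gamma}. \tag{8}$$

*Small sets.* Call a set $S$ negligible if $\langle\mathbf 1_S\rangle=O_P(d^{-\kappa})$. Since $\nu v^*\le p^*$,

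$$\nu\langle v^*,\mathbf 1_S\rangle\le\langle p^0,\mathbf 1_S\rangle+\|x^*\|_2\langle\mathbf 1_S\rangle^{1/2}. \tag{9}$$

For negligible $S$, the right side is $o_P(1)$ by Lemma 2(b), (8) and $K^{3-\gamma}=o(d^\kappa)$. This proves the last assertion of the theorem.

*Group totals.* For $k\ge1$, the value $(P^k\mathbf 1_b)_o$ is an average of $d$ independent variables in $[0,1]$, with mean $(M^k)_{ab}$ under $\Pr_a$. By Hoeffding's inequality and Lemma 1, it deviates by a fixed amount only on a negligible set. Fairness therefore gives

$$\phi_b=\langle v^*,Q\mathbf 1_b\rangle=\sum_a\langle v^*,\mathbf 1_a\rangle\bar Q_{ab}+o_P(1).$$

Thus $\langle v^*,\mathbf 1_a\rangle=s_a+o_P(1)$.

*Flow into hubs.* Put $z_a=(M^t)_{ag}\mathcal I[y\xi_a]$. Equation (5) reads $\kappa=(M^t)_{ag}\mathcal I[1-\xi_a]-\tau_az_a$. Applying (6) to $\tau_ay$ and using Markov's inequality, we get for each fixed $z$

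$$\Pr\nolimits_a(Z_t[y]\le z\log d)\le d^{-\kappa+\tau_a(z-z_a)+o(1)}. \tag{10}$$

For $z<z_a$, the corresponding set of nodes is negligible. Define

$$S_\varepsilon=\bigcup_a\{i\in V_a:Z_t[y]_i\le(z_a+\varepsilon)\log d\},$$

and let $\ell=1-\langle v^*,\mathbf 1_{S_\varepsilon}\rangle$. Since $P^ty^\sharp/\mu=Z_t[y]/\log d\ge0$, it follows that

$$\langle v^*,P^ty^\sharp\rangle/\mu\ge\sum_as_az_a+\varepsilon\ell-o_P(1).$$

For each fixed $k>t$, (7) similarly gives

$$\langle v^*,P^ky^\sharp\rangle/\mu\ge(sM^k)_g\mathcal I[y]-o_P(1).$$

Lemma 1 gives $\langle Qy^\sharp\rangle/\mu=F_g\mathcal I[y]+o_P(1)$. Here the term $k=0$ of the series contributes $O(1/K)=o(\mu)$.

We have $\langle y^\sharp,x^*\rangle=\langle v^*,Qy^\sharp\rangle-\langle Qy^\sharp\rangle$. All terms in the series for $\langle v^*,Qy^\sharp\rangle$ are nonnegative. Keep those with $t\le k\le k_1$, and let $k_1\to\infty$ after the other limits. This yields

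$$\langle y^\sharp,x^*\rangle/\mu\ge\mathcal I\Big[y\Big(\sum_af_{t,a}\xi_a-G\Big)\Big]+\nu c^t\varepsilon\ell-o_P(1).$$

By (4), the integral equals $r_g\Gamma$. Therefore

$$\langle x^\circ,x^*\rangle\ge K^{3-\gamma}\big(\Gamma+\nu c^t\varepsilon\ell-o_P(1)\big).$$

*Conclusion.* Lemma 1 gives $\|x^\circ\|_2^2=(\Gamma+o_P(1))K^{3-\gamma}$. Expanding the square and using (8),

$$0\le\|x^*-x^\circ\|_2^2\le K^{3-\gamma}\big(o_P(1)-2\nu c^t\varepsilon\ell\big).$$

This proves parts 1 and 2, and shows that $\ell=o_P(1)$. By (10), whp $S_\varepsilon$ has density at most $d^{-\kappa+\varepsilon\max_a\tau_a+o(1)}$. Since $\varepsilon$ is arbitrary, part 3 follows. ∎

## III. Construction and Complexity of a Near-Optimal Jump Vector

In this section, we prove the upper bound used above. The argument uses Lemma 3 but not Theorem 2.

**Proposition 1.** *(a) Under the assumptions of Theorem 2, for every $\varepsilon_0>0$ and all large $d$, whp there is a fair jump vector with loss at most $(\Gamma+\varepsilon_0)K^{3-\gamma}$.*

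*(b) Let $W$ be any weight law with $\mathbb EW^{1+\alpha}<\infty$ for some $\alpha>0$, and let $\Delta\ne0$. For every large $d$, there is a constant $C_d$ such that $\mathcal L^*\le C_d$ whp.*

### A. Construction

We begin with part (a). The idea is to withdraw almost all of the uniform jump and place it on nodes selected by exponential tilting, as in the proof of Cramér's theorem [15].

Fix a small $\varepsilon>0$ and put $\omega=G/(2f_t)$. For $L>1$, let $\tilde\xi_a$ equal $1$ on $(0,\varepsilon)$, $\xi_a$ on $[\varepsilon,L]$, and $\omega$ on $(L,\infty)$. The change near zero strictly lowers $J_a$, while the change at infinity adds $O(L^{2-\gamma})$. We can therefore fix $L$ and $\chi$ with

$$\max_aJ_a(\tilde\xi_a)<\chi<\kappa.$$

In particular, $d^\chi=o(K^{3-\gamma})$. Next fix a small $\sigma>0$ with $3\sigma\le\min(G/2,\Delta_g,F_g)$, and a positive vector $s'$ with $\sum_a|s'_a-s_a|\le\sigma/2$. Constants may now depend on $\varepsilon,L,\chi,\sigma$. Let $T=O(\log d)$ be the least integer with $c^{T/2}\le1/(Kd^2)$.

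A node is a *hub* if $w_i\ge\varepsilon K$, and is *ordinary* otherwise. Let $\iota$ be the indicator of the ordinary nodes. A hub in $V_g$ with $w_i\le LK$ is a *relay*.

For a relay, put $\delta_i=y(u)/u$ at $u=w_i/K$. Put $\delta_i=-G/2$ for the other hubs of $V_g$, and $\delta_i=-\Delta_g$ for hubs outside $V_g$. Node $i$ will pass on the following fraction of the added flow:

$$\zeta_i=\begin{cases}1&\text{if $i$ is ordinary},\\[2pt] \dfrac{\delta_i+3\sigma}{F_g+\delta_i+2\sigma}&\text{if $i$ is a relay},\\[6pt] 0&\text{otherwise}.\end{cases}$$

**Step 1: sources.** For $j\in V_a$, let

$$U_j=\frac{\exp(-Z_t[h_a]_j)}{\mathbb E_a\exp(-Z_t[h_a])},\qquad h_a=-\log\tilde\xi_a.$$

Set $q_0(j)=\nu(s'_a/r_a)U_j$ if $U_j\le d^\chi$ and no path of length $0,\dots,t-1$ from $j$ ends at a hub. Otherwise set $q_0(j)=0$.

**Step 2: propagation.** Put $m_0=\nu(1-1/d)\iota$ and

$$q_{k+1}=c\,\zeta\,P^\top q_k,\qquad m_{k+1}=c\,\iota\,P^\top m_k,\qquad q=\sum_{k=0}^Tq_k,\qquad m=\sum_{k=0}^Tm_k.$$

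Here $q$ is the added score and $m$ is the withdrawn score. Summing the recursions gives

$$q-cP^\top q=q_0-(1-\zeta)cP^\top q-\zeta cP^\top q_T,$$

and the analogous identity for $m$. Hence $x=q-m$ satisfies

$$x-cP^\top x+\nu\ge\Big[\frac\nu d-\zeta cP^\top q_T\Big]+\Big[(1-\iota)cP^\top m-(1-\zeta)cP^\top q\Big]. \tag{11}$$

**Step 3: repair.** A node is *bad* if either bracket in (11) is negative there. Call $j$ a *light ancestor* of $i$ if there is a path from $j$ to $i$, of length between $1$ and $T+1$, on which every node before the last has weight at most $LK$.

Set $q_0(j)$ to zero at every light ancestor of a bad node, and repeat the propagation. This gives $q'_k\le q_k$, with sum $q'$. At bad nodes, $P^\top q'=0$. At all other nodes, the brackets can only increase. By (1), the vector

$$x=q'-m$$

therefore comes from a nonnegative jump vector.

**Step 4: exact fairness.** Run Steps 1–3 for three vectors $s'$ that form a triangle with $s$ in its interior. Take the convex combination of the three outputs that has group masses $\phi$. We show below that it exists whp.

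### B. Analysis

We first work on the tree.

*The sources have the right mass.* The variable $U_o$ is a product of $d$ independent factors of mean one, one for each out-link. By (6), each factor is at most

$$(\mathbb E_ae^{-Z_t[h_a]})^{-1/d}=1+o(1).$$

For small fixed $\beta>0$, (6) also gives $\mathbb E_aU^{1+\beta}=d^{\beta J_a(\tilde\xi_a)+O(\beta^2)+o(1)}$. Thus

$$\mathbb E_a[U;\,U>d^\chi]\le d^{-\beta\chi}\,\mathbb E_aU^{1+\beta}\to0.$$

Whether a given path ends at a hub is independent of all factors but at most one. By a union bound, excluding paths of length below $t$ to hubs removes expected mass at most

$$C\sum_{k<t}d^k\,\mathbb E[W;W\ge\varepsilon K]=O(\log d/d).$$

Consequently,

$$\mathbb E_a\big|q_0(o)-\nu(s'_a/r_a)U_o\big|\to0. \tag{12}$$

*Bad nodes are rare.* Condition on the group $b$ and weight $w$ of the root. For an ancestor $j$ at distance $|j|$, let $U'_j$ be the product of the $d-1$ factors of $U_j$ whose links do not lead toward the root. Given the tree of ancestors, the $U'_j$ are independent and have mean one. The expected number of ancestors of group $a$ at distance $k$ is

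$$d^k\,w\,r_a(M^k)_{ab}/r_b. \tag{13}$$

The following estimate is proved in the Appendix.

**Lemma 4.** *Let $\Sigma=\sum_j(\sqrt c/d)^{|j|}X_j$, summed over the light ancestors of the root. Suppose that $X_j$ is a function of $U'_j$ and of the groups and weights on the path from $j$ to the root, with $0\le X_j\le C\min(d^\chi,1+U'_j)$. Then, for large $d$ and uniformly in $w$,*

$$\mathbb E\Sigma\le Cw,\qquad \operatorname{Var}\Sigma\le\frac{CwK^{3-\gamma}}d,\qquad \Pr\Big(|\Sigma-\mathbb E\Sigma|>\frac\sigma2\max(w,\varepsilon K)\Big)\le e^{-d^{1/3}}.$$

For an ancestor $j$ of group $a$, let $\Xi_j=0$ if the root is a hub and $|j|<t$. Let $\Xi_j=\tilde\xi_a(w/K)$ if $b=g$ and $|j|=t$. Let $\Xi_j=1$ otherwise. Bounding the remaining factor of $U_j$ gives

$$q_0(j)\le\bar q_j:=(1+o(1))\,\nu(s'_a/r_a)\min(d^\chi,\Xi_jU'_j),$$

where the $o(1)$ is deterministic. With sums over light ancestors, define

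$$\Sigma^+=\sum_j(c/d)^{|j|}\bar q_j,\qquad \Sigma^0=\sum_j(\sqrt c/d)^{|j|}\bar q_j,\qquad \Sigma^-=(cP^\top m)_o.$$

Lemma 4 applies to all three. Moreover, $(cP^\top q)_o\le\Sigma^+$ and $(cP^\top q_T)_o\le c^{T/2}\Sigma^0$.

The first bracket in (11) can be negative only if $w\le LK$. In that case $\Sigma^0\le CK$ except with probability $e^{-d^{1/3}}$, and the choice of $T$ then makes the bracket nonnegative.

The second bracket vanishes at ordinary nodes. At a hub, (13) gives

$$\mathbb E\Sigma^+\le\frac w{r_b}(F_b+\delta_o+\sigma),\qquad \mathbb E\Sigma^-=\frac w{r_b}(F_b-o(1)). \tag{14}$$

To check the first bound, replace $s'$ by $s$, which changes the coefficient of $w/r_b$ by at most $\sigma/2$. For $b=g$, the coefficient is then at most

$$\sum_af_{t,a}\tilde\xi_a(w/K)+\sum_{k>t}f_k+o(1)\le F_g+\delta_o+o(1),$$

by (4) and the choice of $\omega$. For $b\ne g$, it is at most $F_b+\Delta_b+o(1)$. The second formula in (14) follows by dominated convergence, since $T\to\infty$ and $\mathbb E[W;W<\varepsilon K]\to1$.

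Except with probability $2e^{-d^{1/3}}$, Lemma 4 and the definition of $\zeta$ now give

$$(1-\zeta_o)\Sigma^+\le(1-\zeta_o)\frac w{r_b}(F_b+\delta_o+2\sigma)\le\frac w{r_b}(F_b-\sigma)\le\Sigma^-.$$

The root is therefore bad with probability at most $3e^{-d^{1/3}}$, uniformly in $w$.

*The repair removes negligible mass.* Each light ancestor has a Poisson number of in-neighbors with mean at most $CdK$. Given $w$, the number of light ancestors thus has $L^2$ norm at most

$$(1+w)(CdK)^{T+1}=(1+w)e^{O(\log^2d)}.$$

By mass transport and conditional Cauchy–Schwarz, the probability that the root is a light ancestor of a bad node is at most $e^{-d^{1/3}/2+O(\log^2d)}$. Since $q_0\le Cd^\chi$, (12) also holds for $q'_0$.

*Group masses.* Let $\varphi_k=(P\operatorname{diag}\zeta)^k\mathbf 1_b$, which takes values in $[0,1]$. Mass transport gives

$$\mathbb E[q'_k(o)\mathbf 1_b(o)]=c^k\,\mathbb E[q'_0(o)\varphi_k(o)].$$

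For fixed $k\ge1$, $\varphi_k(o)$ is an average of terms that each depend on one out-branch. The conditional mean of $U_o$ given that branch is a single factor. This factor has mean one and is at most $1+o(1)$, so it tends to one in $L^1$. Also $\mathbb E_a\varphi_k\to(M^k)_{ab}$, because a $k$-step walk meets a hub with vanishing probability.

By (12), the displayed expectation tends to $\nu c^k(s'M^k)_b$, also for $k=0$. It is at most $Cc^k$, so $\mathbb E[q'\mathbf 1_b]\to(s'\bar Q)_b$. The same argument gives $\mathbb E[m\mathbf 1_b]\to\phi^0_b$. Hence

$$\mathbb E[x_o\mathbf 1_b(o)]\to(s'\bar Q)_b-\phi^0_b. \tag{15}$$

*Loss.* At an ordinary root, $|x_o|\le q_0(o)+1+\Sigma^++\Sigma^-$. Here $\mathbb Eq_0^2\le Cd^\chi$, and $\mathbb E\Sigma^\pm\le2w/r_b$ by (13). At a relay, $0\le x_o\le\zeta_o\Sigma^+$ and $\zeta_o\mathbb E\Sigma^+\le(\delta_o+3\sigma)w/r_g$. At any other hub, $x_o=0$. Using the variance bound of Lemma 4 and integrating over $w$,

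$$\frac{\mathbb Ex_o^2}{K^{3-\gamma}}\le C_*\varepsilon^{3-\gamma}+\frac A{r_g}\int_\varepsilon^L(y(u)+3\sigma u)^2u^{-\gamma}du+o(1), \tag{16}$$

where $C_*$ depends only on the model. Choosing $\varepsilon$, then $L$, then $\sigma$ makes the right side smaller than $\Gamma+\varepsilon_0$ for large $d$.

*Return to the finite network.* At fixed $d$, the value $x_i$ depends on a neighborhood of fixed radius. It is bounded in absolute value by $Cd^\chi$ times the number of walks of length at most $T$ that end at $i$ and use only nodes of weight at most $LK$.

This number has a fourth moment bounded in $N$, on the event that each group has total weight at least $r_bN/2$. Indeed, a union of four such walks with $n$ nodes other than $i$ uses at least $n$ distinct links. Each link has its prescribed endpoint with probability at most $CK/N$, and there are finitely many shapes of unions.

By truncation, Lemma 1 therefore applies to $x\mathbf 1_b$ and $x^2$. By (15), for large $d$ the three vectors of group masses of $p^0+x$ whp form a triangle containing $\phi=s\bar Q$. So Step 4 succeeds. Convexity of the loss and (16) prove part (a).

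*Part (b).* We may assume $\alpha<1$. Choose $\gamma\in(2,2+\alpha)$ and any $t$ for which $G=f_1+\dots+f_t-\Delta_g>0$. Define $K$ and $\kappa$ as before. Use $\varepsilon=L=1$, $\chi=\kappa/2$ and $\omega=\min(1/2,G/(2f_t))$. Let $\tilde\xi_a=\omega$ on $[1,\infty)$, and designate no relays.

The moment assumption gives

$$d^t\,\mathbb E[W;W\ge K]\to0,\qquad \mathbb E[W^2;W\le K]\le CK^{3-\gamma}.$$

The first estimate implies $\mathbb E_aZ_t[h_a]\to0$. Hence $U$ and each of its factors are at most $1+o(1)$, and (12) holds. The second estimate is the only further property of the Pareto law used in Lemma 4 and in the loss at ordinary nodes. The same proof gives loss at most $CK^{3-\gamma}$. ∎

### C. Complexity

The construction uses $O(t+T)$ sparse matrix–vector products and three backward breadth-first searches. Given the weights and the model constants, it takes $O(Nd\log d)$ operations, counting evaluations of scalar functions as unit cost. Under the assumptions of Theorem 2, an exactly fair jump vector with loss arbitrarily close to optimal in ratio is thus computable in nearly linear time for large $d$.

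## IV. Limits of Degree-Based Approximation

Call a vector *degree-based* if it is constant on each class of nodes with the same in-degree, out-degree and group. These are the classes used in [7]. The value on a class may depend on the entire network. Let $\mathcal L^{\deg}$ be the least loss of a fair degree-based jump vector, with $\mathcal L^{\deg}=\infty$ if there is none.

**Theorem 3.** *Assume $\mathbb EW^{1+\alpha}<\infty$ for some $\alpha>0$, and $\phi\ne\phi^0$.*

1. *If $\theta=0$ or $\mathbb EW^2<\infty$, then $\mathcal L^{\deg}/\mathcal L^*=1+o_P(1)$.*
2. *Otherwise, for every sufficiently large fixed $d$, $\mathcal L^{\deg}/\mathcal L^*\to\infty$ in probability as $N\to\infty$.*

*Proof.* For part 1, note that $\mathcal L^*$ is bounded away from zero because $\phi\ne\phi^0$. If $\theta=0$, the vector $v^1$ in the proof of Theorem 1 is already degree-based.

If $\mathbb EW^2<\infty$, let $v^R=\min(\hat v,R)$, and obtain $\tilde v^R$ from it by replacing $w$ with $\hat w$. The vector $Q^\top((v^R-\tilde v^R)\mathbf 1_a)$ is $o_P(1)$ in $\ell_1$ and is bounded in absolute value by $Rp^0$. Lemma 2(a) gives $\|p^0-\bar p^0\|_2=o_P(1)$, and $(\bar p^0)^2$ is uniformly integrable. So this vector is also $o_P(1)$ in $\ell_2$. Lemma 2(a) further gives

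$$\|Q^\top((\hat v-v^R)\mathbf 1_a)\|_2\le C\|\hat v-v^R\|_2+o_P(1).$$

Rescale $\tilde v^R$ on each group to make it fair, as in Theorem 1. Letting $R\to\infty$ proves part 1.

For part 2, Proposition 1(b) bounds $\mathcal L^*$, so it suffices to show that $\mathcal L^{\deg}\to\infty$. Fix $d$ and $B$. Consider fair degree-based vectors $v$ with $\|x\|_2\le B$.

Let $S$ be the set of nodes with in-degree above $k_0$. Its density is at most $d/k_0$. By Lemma 1, the limit of $\langle p^0,\mathbf 1_S\rangle=\langle Q\mathbf 1_S\rangle$ tends to zero as $k_0\to\infty$. As in (9), the same holds for $\langle v,\mathbf 1_S\rangle$, uniformly in $v$.

Let $\varphi$ be a bounded function of group and weight, and let $k\ge1$. On the tree, $(P^k\varphi)_o$ is independent of the root's in-degree given its group. Apply Lemma 1 to each of the finitely many classes outside $S$, and then let $k_0\to\infty$. Uniformly in $v$,

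$$\langle v,P^k\varphi\rangle-\sum_{a,b}\langle v,\mathbf 1_a\rangle(M^k)_{ab}\,\mathbb E[W\varphi(b,W)]\to0$$

in probability. With $\varphi=\mathbf 1_b$, fairness forces $\langle v,\mathbf 1_a\rangle\to s_a$.

Now take $\varphi=\min(w,R)\mathbf 1_g$, and put $b_R=\mathbb E[\min(W,R)^2]$. Summing over $k$ gives, up to errors that vanish as $N\to\infty$,

$$\Delta_gb_R-\nu\le\langle v-\mathbf 1,Q\varphi\rangle=\langle x,\varphi\rangle\le B\sqrt{b_R}.$$

This is impossible for large $R$, because $b_R\to\infty$. Hence $\mathcal L^{\deg}>B^2$ whp. ∎

We next consider estimates of the scores themselves, and the effect of FSPR on the highest-ranked nodes.

**Corollary 1.** *Under the assumptions of Theorem 2:*

1. *The minimum of $\|p^*-\tilde p\|_1$ over all degree-based $\tilde p$ is at least $\nu-o_P(1)$.*
2. *Fix a large $d$, and let $n\to\infty$ with $n=o(N)$. There is a constant $C_d$ such that whp*

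$$\max_{|S|=n}\sum_{i\in S}|p^*_i-p^0_i|\le C_d\Big(\frac nN\Big)^{\frac{3-\gamma}{2(\gamma-1)}}\max_{|S|=n}\sum_{i\in S}p^0_i.$$

*Proof.* Choose $\varepsilon$ in the proof of Theorem 2 so small that $\Pr_a(o\in S_\varepsilon)\le d^{-\kappa/2}$. Remove from $S_\varepsilon$ the nodes with in-degree above $d^{1+\kappa}$, which form a negligible set, and call the result $S'$. Then

$$\langle p^*,\mathbf 1_{S'}\rangle\ge\nu\langle v^*,\mathbf 1_{S'}\rangle=\nu-o_P(1).$$

On the tree, membership in $S_\varepsilon$ is independent of in-degree given the group. So whp $S'$ contains at most a fraction $2d^{-\kappa/2}$ of every degree class. Every degree-based $\tilde p$ then satisfies

$$\langle|\tilde p|,\mathbf 1_{S'}\rangle\le2d^{-\kappa/2}(1+\|p^*-\tilde p\|_1).$$

Comparing the two displays proves part 1.

For part 2, the left side is at most $\sqrt{nN\mathcal L^*}$, and $\mathcal L^*$ is bounded whp. Choose $R$ with $\Pr(W>R)=n/(2N)$. Whp, between $n/4$ and $n$ nodes have weight above $R$, and together they receive $\Omega(dnR)$ links. Each incoming link contributes at least $c\nu/d$ to $p^0$. The maximum on the right is therefore $\Omega(n(N/n)^{1/(\gamma-1)})$, which proves the claim. ∎

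These results bear on how approximations are evaluated. The mean absolute error reported in [7] is our $\ell_1$ error divided by $N$, so it is at most $2/N$ for any two probability vectors. Pearson correlation is also insensitive in the heavy-tailed regime. There $\|p^0\|_2\to\infty$ while $\|p^*-p^0\|_2$ stays bounded, so even the uncorrected PageRank has correlation tending to one with FSPR.

## V. Conclusion

In the two-group model with large out-degree, ordinary PageRank is approximated in $\ell_1$ by a function of degrees and labels for every weight law. FSPR has such an approximation, given by (3), when the weights have finite variance or both groups link alike. With group-dependent linking and a Pareto exponent below three, the optimal jump vector condenses on rare nodes that avoid hubs. The fairness target is then met without appreciably changing the highest scores.

The analysis assumes a common out-degree, a common weight law for both groups, and a target inside the mean-field feasible range. Theorem 3 covers $\gamma=3$ and the finitely many non-regular targets, but the exact loss and the shape of the optimizer in those cases remain open.

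## Appendix: Proofs of the Auxiliary Lemmas

### Proof of Lemma 1

This is the standard exploration argument for inhomogeneous random digraphs; compare [12]. Explore the neighborhoods of two uniformly chosen nodes, and consider a prescribed pair of finite marked trees.

The total weight of $V_b$ is $(r_b+o(1))N$. A new out-link from group $a$ therefore reaches group $b$ and weight in $dw$ with limiting probability $M_{ab}\,w\Pr(W\in dw)$. There are $(r_a+o(1))Nd$ unexplored links from group $a$. Each hits a given explored node of group $b$ and weight $w$ with probability $(1+o(1))M_{ab}w/(r_bN)$. The in-link counts thus converge to the stated independent Poisson variables.

The density of the prescribed pair, with respect to the product law of the weights, converges to that of two independent copies of the tree. The tree is locally finite, so the limiting densities have total mass one. Scheffé's lemma gives convergence in total variation. Hence $\langle\varphi\rangle$ has mean tending to $\mathbb E\varphi_o$ and variance tending to zero.

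Every local weak limit of uniformly rooted finite networks satisfies the mass-transport identity [13]. ∎

### Proof of Lemma 2

(a) Let $x=Q^\top f$, and let $|\cdot|$ denote the unnormalized Euclidean norm. Resample one link of node $j$, changing its endpoint from $i_0$ to an independent $i_1$. Mark the new objects with primes. Subtracting the two PageRank equations gives

$$x'_l-x_l=\frac{c\,x_j}{\nu d}\,(Q'_{i_1l}-Q'_{i_0l}). \tag{17}$$

Thus $|x'-x|^2\le2x_j^2/(\nu d)^2$. The Efron–Stein inequality [16] bounds a variance by half the sum of the expected squared changes under resampling. It yields

$$\mathbb E|x-\mathbb Ex|^2\le\mathbb E|x|^2/(\nu^2d).$$

For the bias, we have $(I-c\bar P^\top)(\mathbb Ex-\bar x)=cD$, where $D=\mathbb E[(P-\bar P)^\top x]$. Exchanging $i_0$ and $i_1$ shows that

$$D_i=\frac1d\sum_{\text{links}}\mathbb E\big[\mathbf 1[i_1=i]\,(x'_j-x_j)\big].$$

Let $\rho_{ij}$ be the probability that a walk from $i$, killed with probability $\nu$ at each step, visits $j$. It does not depend on the links of $j$, and $Q'_{ij}\le\rho_{ij}\le Q_{ij}/\nu$. By (17),

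$$|D_i|\le\frac{\pi_i}{\nu d}\,\mathbb E\sum_j|x_j|\big(\rho_{ij}+(P\rho)_{jj}\big).$$

All these entries of $\rho$ and $P\rho$ lie in $[0,1]$. Also $\sum_j\rho_{ij}\le1/\nu$ and $\sum_i\pi_i=2$, so

$$\mathbb E\sum_j(P\rho)_{jj}=\mathbb E\sum_{j,l}\bar P_{jl}\rho_{lj}\le2/\nu.$$

Cauchy–Schwarz now gives $\sum_i|D_i|\le C(\mathbb E|x|^2)^{1/2}/d$. The operator $(I-c\bar P^\top)^{-1}$ has norm $1/\nu$ on $\ell_1$, so a bound of the same form holds for $|\mathbb Ex-\bar x|$. Altogether,

$$\mathbb E|x-\bar x|^2\le\frac Cd\,\mathbb E|x|^2\le\frac{2C}d\big(\mathbb E|x-\bar x|^2+|\bar x|^2\big).$$

This proves (a) for large $d$.

(b) By the law of large numbers,

$$(I-cP^\top)(p^0-\bar p^0)=c(P-\bar P)^\top\bar p^0$$

up to an error that vanishes in $\ell_1$ as $N\to\infty$. Split $\bar p^0$ at height $R$ and use (2). The right side has $\ell_1$ norm at most

$$O_P(R/\sqrt d)+2\langle(\bar p^0-R)_+\rangle.$$

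Invert $I-cP^\top$ on $\ell_1$ and let $R\to\infty$. The last assertion follows from the uniform integrability of $\bar p^0$. ∎

### Proof of Lemma 4

Put $\bar X_j=C\min(d^\chi,1+U'_j)$. Define $B_j=0$ for $|j|>T+1$, and otherwise

$$B_j=\mathbf 1[w_j\le LK]\Big(\bar X_j+\frac{\sqrt c}d\sum_{l\to j}B_l\Big).$$

Given the root's group and weight, $\Sigma$ is a compound Poisson sum over its in-neighbors $j$. The rate is at most $Cdw$, and the summand of $j$ lies in $[0,B_j/d]$.

Below, $B$ and $B'$ denote these variables at consecutive depths, and expectations are maximized over the group. By (13), $\mathbb EB\le C\sum_kc^{k/2}\le C$. The compound Poisson variance formula gives

$$\mathbb EB^2\le Cd^\chi+C\,\mathbb E[W^2;W\le LK]+\frac Cd\,\mathbb EB'^2.$$

By induction on depth, $\mathbb EB^2\le CK^{3-\gamma}$. The bounds on the mean and variance of $\Sigma$ follow.

For large $d$ we have $\bar X_j\le K$, so

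$$\log\mathbb Ee^{B/K}\le1+CdK\,\mathbb E\big[e^{B'/(dK)}-1\big]\le1+C\,\mathbb E\big[B'e^{B'/(dK)}\big].$$

Splitting the last expectation at $B'=dK$ bounds the right side by $C_1+CKe^{-d/2}\,\mathbb Ee^{B'/K}$. Since $K$ grows polynomially in $d$, induction gives $\mathbb Ee^{B/K}\le e^{C_1+1}$ at every depth. Splitting at $B=K\sqrt d$ then gives

$$\mathbb E\big[B^2e^{B/(K\sqrt d)}\big]\le e\,\mathbb EB^2+CK^2e^{-\sqrt d/2}\le CK.$$

For $\beta=\pm\sqrt d/K$, it follows that

$$\log\mathbb Ee^{\beta(\Sigma-\mathbb E\Sigma)}\le Cdw\,\frac{\beta^2}{d^2}\,\mathbb E\big[B^2e^{|\beta|B/d}\big]\le\frac{Cw}K.$$

With $\bar w=\max(w,\varepsilon K)$, Markov's inequality bounds the required probability by

$$2\exp\Big(-\frac{\bar w}K\Big(\frac{\sigma\sqrt d}2-C\Big)\Big).$$

This is at most $e^{-d^{1/3}}$ for large $d$. ∎
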